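# On the complexity of training depth-2 networks with bounded weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed sum of $k$ ReLUs with weights in the unit ball can be fitted to a sample in the unit ball, up to an additive error $\varepsilon$ in the square loss, in time polynomial in the dimension and the sample size and exponential in $k$ and $1/\varepsilon$. The best known exponents are $O(k^5/\varepsilon^2)$ in general and $\tilde O(k^3/\varepsilon)$ in the realizable case, while the known lower bounds concern fixed $k$. We give a deterministic algorithm with exponent $O(k^2(\varepsilon+\mathrm{opt})/\varepsilon^2)$, where $\mathrm{opt}$ is the optimal loss. Under Gap-ETH, we prove that for $k\ge2$ this exponent is optimal up to a constant factor, jointly in $k$, $\varepsilon$ and $\mathrm{opt}$. The algorithm also applies to all Lipschitz activations and to $\ell_1$-bounded output weights, in which case the exponent does not depend on the width.

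## 1 Introduction

The training problem for depth-2 networks is the following. Given a labeled sample and a width $k$, find a network with $k$ hidden units whose mean squared error is within $\varepsilon$ of the smallest possible. The output must itself be a network of the prescribed width, so this is a problem of *proper* learning.

Exact training is NP-hard already for one ReLU [13], and the known exact algorithms are exponential in the dimension [1, 11]. The situation changes when the points and the weights lie in the unit ball. Manurangsi and Reichman [18] showed that the exponential part of the running time can then be confined to $k$ and $1/\varepsilon$. Goel, Klivans, Manurangsi and Reichman [13] essentially determined its dependence on $\varepsilon$ for fixed $k$. Their results leave the dependence on the width open.

**Our results and related work.** We determine the dependence on both parameters. As far as we know, the best previous bounds are those of [13]. Factors polynomial in the size of the instance are omitted below.

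- Bounds of [13]:
  - Realizable case: time $2^{O((k^3/\varepsilon)\log^3(k/\varepsilon))}$.
  - General case: time $2^{O(k^5/\varepsilon^2)}$.
  - Realizable lower bound: time $2^{o(1/\varepsilon)}$ is impossible for fixed $k\ge2$, under Gap-ETH.
  - General lower bound: time $2^{o(1/\varepsilon^2)}$ is impossible for $k=1$, under a hypothesis on densest subgraphs introduced in that paper.
- Our bounds:
  - Realizable case: time $2^{O(k^2/\varepsilon)}$.
  - General case: time $2^{O(k^2(\varepsilon+\mathrm{opt})/\varepsilon^2)}$, which is at most $2^{O(k^4/\varepsilon^2)}$ (Theorem 1).
  - Under Gap-ETH, these exponents are optimal for $k\ge2$, whether $k$ is fixed or growing (Theorem 3).
  - The lower bound for $k=1$ also follows from Gap-ETH alone (Theorem 4).
  - Any 1-Lipschitz loss, convex or not: randomized time $2^{O(k^2/\varepsilon^2)}$, which is again optimal (Theorem 2).

If the output weights are arbitrary numbers with $\ell_1$-norm at most $B$, the upper bounds hold with $B$ in place of $k$, for every prescribed width.

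The saving is easiest to see in the realizable case. Describing one unit to accuracy $\zeta$ takes about $\zeta^{-2}$ bits. If the errors of the $k$ units add up, each unit needs accuracy $\sqrt\varepsilon/k$, and exhaustive search ranges over $k^3/\varepsilon$ bits. We search only to accuracy $\sqrt{\varepsilon/k}$, which takes $k^2/\varepsilon$ bits in total. The rest is left to a convex relaxation, whose rounding errors add up in squares.

The convex part of this scheme is classical. Maurey's sampling argument [19] and the greedy methods of [14, 3, 15, 2] work with the convex hull of all units. They use about $B^2/\varepsilon$ units and therefore do not respect a smaller prescribed width. Our rounding step is Cassels' proof [7] of the Shapley–Folkman–Starr theorem. It was combined with the Frank–Wolfe method for general aggregative problems in [6]. Chubanov [8] learns polyhedra with a margin by running von Neumann's algorithm inside an exhaustive search, measuring progress by an inverse squared length. We use the same kind of step and potential in Section 3.

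Kernel methods [12] have a better dependence on $\varepsilon$ in the general case, but they return a polynomial instead of a network. Reductions from not-all-equal constraints to network training go back to Blum and Rivest [5].

## 2 Preliminaries

**Samples.** We write $|\cdot|$ for the Euclidean norm. A sample consists of points $x_1,\dots,x_m\in\mathbb R^n$ with $|x_i|\le1$ and a label vector $y\in\mathbb R^m$. On $\mathbb R^m$ we use the normalized inner product $\langle v,v'\rangle=\frac1m\sum_iv_iv_i'$ and its norm $\|\cdot\|$.

**Networks.** The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. The ReLU is $\sigma(s)=\max\{s,0\}$. For $|w|\le1$, the *unit* with weight $w$ is the vector
$$u_w=(\sigma(w\cdot x_i))_{i\in[m]}.$$
It satisfies $\|u_w\|\le1$. We identify a network with its output vector $f=\sum_{j=1}^ka_ju_{w_j}$. Our algorithms always store the weights along with this vector. We consider two classes:

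- $\mathcal N_k$, where $a\in\{-1,1\}^k$. This is the class studied in [13]. Here we set $B=k$.
- $\mathcal N_{k,B}$, where $a\in\mathbb R^k$ and $\sum_j|a_j|\le B$.

The symbol $\mathcal N$ stands for either class. Labels lie in $[-B,B]$.

**Training problem.** Let $L(f)=\|f-y\|^2$ and $\mathrm{opt}=\min_{f\in\mathcal N}L(f)$. Since $0\in\mathcal N$, we have $\mathrm{opt}\le B^2$. Training with accuracy $\varepsilon$ means finding $f\in\mathcal N$ with $L(f)\le\mathrm{opt}+\varepsilon$. The sample is *realizable* if $\mathrm{opt}=0$.

**Complexity assumption.** Gap-ETH [10, 17] states that there are constants $c',\gamma'>0$ for which no randomized algorithm with running time $O(2^{c'M})$ distinguishes satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates at least $\gamma'M$ clauses.

**Model of computation.** In the upper bounds we count arithmetic operations, comparisons, square roots and evaluations of $\sigma$. The lower bounds concern Turing machines and rational data. The remark after Theorem 1 relates the two models.

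## 3 Approximation by sums of finite sets

Let $U_1,\dots,U_k$ be nonempty finite subsets of a Euclidean space, and let $y$ be a point of that space. We wish to choose one element from each set so that their sum is close to $y$. Algorithm 1 first solves the problem approximately over the convex set
$$K=\operatorname{conv}U_1+\dots+\operatorname{conv}U_k,$$
and then rounds the summands one at a time.

> **Algorithm 1: Selection algorithm**
>
> **Input:** $U_1,\dots,U_k$, a target $y$, and an integer $T\ge1$.
> **Output:** Elements $v_j\in U_j$, $j\in[k]$.
>
> 1. Choose any $v_j\in U_j$. Throughout, $v$ denotes $\sum_jv_j$.
> 2. (Convex steps) Repeat $T$ times:
>    - For each $j$, let $s_j$ minimize $\langle v-y,\cdot\rangle$ over $U_j$. Put $s=\sum_js_j$.
>    - Let $\lambda\in[0,1]$ minimize $\|(1-\lambda)v+\lambda s-y\|$.
>    - Replace each $v_j$ by $(1-\lambda)v_j+\lambda s_j$.
> 3. (Rounding steps) For $j=1,\dots,k$, replace $v_j$ by the element of $U_j$ that minimizes $\|v-y\|$ with the other summands fixed.

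**Lemma 1.** *Suppose that $K$ has diameter at most $D>0$ and that each $U_j$ lies in a ball of radius $\rho_j$. Put $h=\|v-y\|^2-\min_{z\in K}\|z-y\|^2$.*

(a) *After the convex steps, $h\le4D^2/T$.*

(b) *The $j$-th rounding step increases $\|v-y\|^2$ by at most $\rho_j^2$.*

(c) *The output satisfies*
$$\|v-y\|^2\le\min_{z\in U_1+\dots+U_k}\|z-y\|^2+\frac{4D^2}T+\sum_j\rho_j^2 .$$

**Proof.** (a) The point $s$ minimizes $\langle v-y,\cdot\rangle$ over $K$. By convexity of the squared distance, $2\langle v-y,v-s\rangle\ge h$. Hence the value $h'$ after the step satisfies
$$h'\le(1-\lambda)h+\lambda^2D^2\qquad\text{for all }\lambda\in[0,1].$$
In particular, $h$ never increases, and $h\le D^2$ after the first step. In every later step the choice $\lambda=h/(2D^2)$ gives $h'\le h-h^2/(4D^2)$. So either $h'=0$, or $1/h'\ge1/h+1/(4D^2)$. The claim follows by induction.

(b) Before the step, $v_j\in\operatorname{conv}U_j$. Thus $v_j=\mathbb EZ$ for a random element $Z$ of $U_j$, and
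$$\mathbb E\|v-v_j+Z-y\|^2=\|v-y\|^2+\mathbb E\|Z-v_j\|^2.$$
The mean of $Z$ minimizes the expected squared distance to $Z$, so the last term is at most $\rho_j^2$. The best element of $U_j$ is at least as good as the random one.

(c) This follows from (a), (b) and $U_1+\dots+U_k\subseteq K$. ∎

## 4 Proper training of depth-2 networks

To apply Lemma 1, we need finite sets of units at several accuracies. The following form of the standard covering of an ellipsoid has no logarithmic factor in the exponent.

**Lemma 2.** *For each integer $r\ge0$ one can compute, in time $2^{O(r)}\mathrm{poly}(m,n)$, a set $W_r$ of at most $8^r$ vectors in the unit ball such that for every $|w|\le1$ some $w'\in W_r$ satisfies*
$$\|u_w-u_{w'}\|^2\le\frac4{r+1}.$$

**Proof.** Take $W_0=\{0\}$. Let $r\ge1$ and $\Sigma=\frac1m\sum_ix_ix_i^\top$. Then $\operatorname{tr}\Sigma\le1$ and
$$\|u_w-u_{w'}\|^2\le(w-w')^\top\Sigma(w-w').\tag{1}$$
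Each step of the classical Jacobi eigenvalue method decreases the squared Frobenius norm of the off-diagonal part by at least a $1/n^2$ fraction. So in polynomial time we find an orthonormal basis in which that part of $\Sigma$ has norm at most $1/(r+1)$. Work in this basis, ordered so that the diagonal entries satisfy $\lambda_1\ge\dots\ge\lambda_n\ge0$. Let $I=\{i\le\min(r,n):\lambda_i>0\}$.

Let $W_r$ consist of the vectors $w'$ in the unit ball that vanish outside $I$ and have the form
$$w_i'=\frac{q_i}{r\sqrt{\lambda_i}}\quad(i\in I),\qquad q\in\mathbb Z^I,\quad\sum_i|q_i|\le r.$$
There are at most $2^r\binom{2r}r\le8^r$ such vectors $q$.

Given $w$, obtain $q_i$ by rounding $r\sqrt{\lambda_i}\,w_i$ toward zero. The Cauchy–Schwarz inequality gives $\sum_i|q_i|\le r$. Also $|w'|\le1$ and $|w-w'|\le1$. We bound the right side of (1) in three parts. The diagonal terms with $i\in I$ contribute at most $r\cdot r^{-2}\le2/(r+1)$. The other diagonal terms contribute at most $1/(r+1)$, because $\lambda_i\le1/(r+1)$ outside $I$. The off-diagonal terms contribute at most $1/(r+1)$. ∎

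The training algorithm has two positive integer parameters. The parameter $R$ is a search budget shared by all units. The parameter $Q$ determines the fine set $W_Q$ from which the final weights are taken. Informally, the algorithm does the following:

- It divides $R$ among the units in proportion to their coefficients, and guesses each unit as accurately as its share allows.
- For each unit, it collects the elements of $W_Q$ that agree with the guess.
- It lets Algorithm 1 choose among these candidates, so $W_Q^k$ is never enumerated.

The coefficients are taken from a list $\mathcal A$. For $\mathcal N_k$, the list consists of the $k+1$ nonincreasing sign vectors. For $\mathcal N_{k,B}$, it consists of the vectors $(B/R)q$, where $q\in\mathbb Z^k$ is supported on the first $\min(k,R)$ coordinates and $\sum_j|q_j|\le R$. There are at most $8^R$ of these.

> **Algorithm 2: Training algorithm**
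>
> **Input:** A sample, the class $\mathcal N$, and integers $R,Q\ge1$.
> **Output:** A network in $\mathcal N$.
>
> For each $a\in\mathcal A$:
>
> 1. Put $r_j=\lfloor R|a_j|/B\rfloor$ for $j\in[k]$.
> 2. For each tuple $(c_1,\dots,c_k)\in W_{r_1}\times\dots\times W_{r_k}$:
>    - Put $U_j=\{a_ju_w:\ w\in W_Q,\ \|u_w-u_{c_j}\|^2\le4/(r_j+1)\}$.
>    - If no $U_j$ is empty, run Algorithm 1 with target $y$ and $T=4R$, and record the resulting network.
>
> Return a recorded network of smallest loss.

**Lemma 3.** *There is a network $f'$ with coefficient vector in $\mathcal A$ and all weights in $W_Q$ such that*
$$L(f')\le\Big(\sqrt{\mathrm{opt}}+\frac{2B}{\sqrt Q}\Big)^2+\frac{B^2}R.$$

**Proof.** Replace each weight of an optimal network by its approximation in $W_Q$. The output vector moves by at most $2B/\sqrt Q$. So the new network $f=\sum_ja_ju_{w_j}$ has $L(f)\le(\sqrt{\mathrm{opt}}+2B/\sqrt Q)^2$. For $\mathcal N_k$ it only remains to reorder the units.

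For $\mathcal N_{k,B}$ we use Maurey's argument. Let $Z$ equal $B\operatorname{sign}(a_j)u_{w_j}$ with probability $|a_j|/B$ for each $j$, and $0$ with the remaining probability. Then $\mathbb EZ=f$ and $\|Z\|\le B$. The average of $R$ independent copies of $Z$ therefore has expected loss at most $L(f)+B^2/R$. Each outcome uses at most $\min(k,R)$ of the units of $f$, and after reordering its coefficient vector lies in $\mathcal A$. ∎

**Lemma 4.** *Algorithm 2 runs in time $2^{O(R+Q)}\mathrm{poly}(m,n,k)$ and returns $f\in\mathcal N$ with*
$$L(f)\le\Big(\sqrt{\mathrm{opt}}+\frac{2B}{\sqrt Q}\Big)^2+\frac{9B^2}R.\tag{2}$$

**Proof.** Since $\sum_jr_j\le R$, there are at most $8^R$ tuples for each $a$. Each $U_j$ has at most $8^Q$ elements, and each step of Algorithm 1 scans each set at most once. This gives the running time.

Let $f'=\sum_ja_ju_{w_j'}$ be the network of Lemma 3. Consider the iteration with this $a$ in which each $c_j\in W_{r_j}$ approximates $w_j'$ as in Lemma 2. Then $a_ju_{w_j'}\in U_j$, so $f'\in U_1+\dots+U_k$.

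The set $U_j$ lies in the ball of radius $\rho_j=2|a_j|/\sqrt{r_j+1}$ around $a_ju_{c_j}$. Since $r_j+1>R|a_j|/B$,
$$\sum_j\rho_j^2\le\sum_j\frac{4B|a_j|}R\le\frac{4B^2}R.$$
We may take $D=2B$, so that $4D^2/T=4B^2/R$. By Lemma 1(c), the network recorded in this iteration has loss at most $L(f')+8B^2/R$. ∎

**Theorem 1.** *For both $\mathcal N_k$ and $\mathcal N_{k,B}$, training with accuracy $\varepsilon$ can be done deterministically in time*
$$2^{O(B^2(\varepsilon+\mathrm{opt})/\varepsilon^2)}\,\mathrm{poly}(m,n,k).$$
*The value of $\mathrm{opt}$ need not be known.*

**Proof.** Put $R=\lceil18B^2/\varepsilon\rceil$. First run Algorithm 2 with $Q=R$, and let $L_0$ be the loss of its output. By (2),
$$\mathrm{opt}\le L_0\le2\,\mathrm{opt}+17B^2/R\le2\,\mathrm{opt}+\varepsilon.$$
Then run it with $Q=\lceil256B^2(L_0+\varepsilon)/\varepsilon^2\rceil$. By (2), the loss now exceeds $\mathrm{opt}$ by at most
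$$\frac{4B\sqrt{\mathrm{opt}}}{\sqrt Q}+\frac{4B^2}Q+\frac{9B^2}R\le\frac\varepsilon4+\frac\varepsilon{64}+\frac\varepsilon2<\varepsilon.$$
In both runs, $R+Q=O(1+B^2(\varepsilon+\mathrm{opt})/\varepsilon^2)$. ∎

*Remark.* For the ReLU and rational data, the same bound holds on a Turing machine. Only Lemma 2 involves irrational numbers, and carrying it out with polynomially many bits merely enlarges the constant $4$. All later computations are rational. Bit lengths, taken over a common denominator, grow by at most a constant factor in each of the $4R$ convex steps, which costs another factor $2^{O(R)}$.

Algorithm 2 can also be used to list a cover of the whole class. This removes the restriction to the square loss. The proof is in the appendix.

**Theorem 2.** *There is a randomized algorithm with running time $2^{O(B^2/\varepsilon^2)}\mathrm{poly}(m,n,k)$ that, with probability at least $2/3$, outputs a set $P\subseteq\mathcal N$ such that every $f\in\mathcal N$ has some $p\in P$ with $\|f-p\|\le\varepsilon$. Consequently, for arbitrary 1-Lipschitz functions $\psi_1,\dots,\psi_m$, the best element of $P$ minimizes $\frac1m\sum_i\psi_i(f_i)$ over $\mathcal N$ up to an additive $\varepsilon$.*

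## 5 Lower bounds for proper training

In this section $\sigma$ is the ReLU. We reduce from not-all-equal satisfiability. An instance is a list of triples of literals over $n$ variables with values $\pm1$. Repetitions are allowed. A triple is satisfied if its three values are not all equal. The sum of the values has absolute value $1$ in that case, and $3$ otherwise.

Let $d_i\ge1$ be the number of occurrences of variable $i$, and let $N=\sum_id_i$. An instance is *$\gamma$-unsatisfiable* if every assignment violates at least a $\gamma$ fraction of the triples. The following standard fact is proved in the appendix.

**Lemma 5.** *Under Gap-ETH there are $c_0>0$ and a rational $\gamma\in(0,1)$ such that no randomized algorithm with running time $O(2^{c_0N})$ distinguishes satisfiable instances from $\gamma$-unsatisfiable ones. This holds even if $N$ and all $d_i$ are perfect squares.*

The perfect squares serve only to make the data below rational. Put $\alpha=\gamma/9$, and let $b_0,\dots,b_n$ be the standard basis of $\mathbb R^{n+1}$. For an occurrence $\ell$ of variable $i$, let $e_\ell=\pm b_i/\sqrt{d_i}$, with the sign of the literal. Let $C(\ell)$ be the triple containing $\ell$, and put $e_*=b_0/\sqrt N$. With each of the $N$ occurrences we associate five vectors $p$, each carrying two numbers:

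| $p$ | $g(p)$ | $\chi(p)$ |
|---|---|---|
| $e_\ell+e_*$ | $1$ | $1$ |
| $e_\ell-e_*$ | $1$ | $1$ |
| $e_\ell$ | $-1+\alpha(1+2\gamma)$ | $1$ |
| $e_*$ | $-1$ | $0$ |
| $\sum_{\ell'\in C(\ell)}e_{\ell'}$ | $-\alpha$ | $1$ |

The sample consists of the $m=10N$ points $\pm p/3$, which lie in the unit ball. We regard $g$ and $\chi$ as vectors in $\mathbb R^m$ that take the same value at $p/3$ and $-p/3$. All entries of $g$ lie in $[-1,1]$.

For $|w|\le1$, put $z_\ell=\sqrt N\,w\cdot e_\ell$. Let $\mathbb E$ denote the average over occurrences $\ell$. Then
$$\mathbb Ez_\ell^2+w_0^2=|w|^2\le1.$$
Define
$$\mu=\mathbb E|z_\ell|,\qquad\nu=\sqrt{\mathbb Ez_\ell^2-\mu^2},\qquad G=\mathbb E\big||z_\ell|-|w_0|\big|,\qquad S=\mathbb E\Big|\sum_{\ell'\in C(\ell)}z_{\ell'}\Big|.$$
The identities $\sigma(s)+\sigma(-s)=|s|$ and $|s+s'|+|s-s'|-|s|-|s'|=\big||s|-|s'|\big|$ give
$$\langle g,u_w\rangle=\frac{\Phi(w)}{30\sqrt N},\qquad\text{where}\quad\Phi(w)=G+\alpha\big((1+2\gamma)\mu-S\big).\tag{3}$$

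**Lemma 6.** *If the instance is $\gamma$-unsatisfiable, then $|\Phi(w)|\le1+\alpha\gamma$ for all $|w|\le1$.*

**Proof.** We have the two bounds
$$G^2\le\mathbb E(|z_\ell|-|w_0|)^2\le1-2\mu|w_0|,\qquad G^2\le(\mu+|w_0|)^2\le1-\nu^2+2\mu|w_0|.$$
Their average gives $G^2\le1-\nu^2/2$, and hence $G\le1-\nu^2/4$.

Assign to variable $i$ the sign of $w_i$, with ties broken arbitrarily. Let $s_\ell$ be the resulting value of the literal $\ell$. Then $z_\ell=s_\ell|z_\ell|$, so
$$\mathbb E|z_\ell-\mu s_\ell|\le\nu.\tag{4}$$
This assignment violates at least a $\gamma$ fraction of the triples. Therefore $S\ge(1+2\gamma)\mu-3\nu$, and
$$\Phi(w)\le1-\nu^2/4+3\alpha\nu\le1+9\alpha^2=1+\alpha\gamma.$$
Finally, $S\le3\mu\le3$ gives $\Phi(w)\ge-3\alpha\ge-1$. ∎

For $k\ge2$, define
$$y^\circ=\frac{\lfloor k/2\rfloor}{3\sqrt N}\,\chi+(k\bmod2)\,u_{b_0},\qquad\kappa=\frac{\gamma^2}{810},\qquad\Delta=\frac{\kappa k}{\sqrt N}.$$
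The entries of $y^\circ$ lie in $[0,k/3]$ and can be computed without knowing a satisfying assignment.

**Lemma 7.** *Let $k\ge2$.*

(a) *If the instance is satisfiable, then $y^\circ\in\mathcal N_k$.*

(b) *If it is $\gamma$-unsatisfiable, then every network $f$ of any width with $\sum_j|a_j|\le k$ satisfies $\langle g,y^\circ-f\rangle\ge\Delta$.*

**Proof.** (a) For a satisfying assignment $s$, put $w_0=0$ and $w_i=s_i\sqrt{d_i/N}$. Then $|w|=1$, and $z_\ell$ is the value of the literal $\ell$. Hence $|w\cdot p|=\chi(p)/\sqrt N$ in all five rows of the table, which means that $u_w+u_{-w}=\chi/(3\sqrt N)$. Take $\lfloor k/2\rfloor$ such pairs, and add the unit $u_{b_0}$ if $k$ is odd.

(b) The sum of $g(p)\chi(p)$ over the five rows is $1+2\alpha\gamma$, and $\Phi(b_0)=1$. Since $\lfloor k/2\rfloor\ge k/3$,
$$30\sqrt N\,\langle g,y^\circ\rangle=2\lfloor k/2\rfloor(1+2\alpha\gamma)+(k\bmod2)\ge k+\tfrac43\alpha\gamma k.$$
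By (3) and Lemma 6, $30\sqrt N\,\langle g,f\rangle\le k+\alpha\gamma k$. The difference is at least $\alpha\gamma k/3=30\sqrt N\,\Delta$. ∎

In the next theorem, $\eta$ is a promised upper bound on $\mathrm{opt}$, and $t$ plays the role of the exponent in Theorem 1.

**Theorem 3.** *Under Gap-ETH there is a constant $c>0$ with the following property. Let $(k,\varepsilon,\eta)=(k_t,\varepsilon_t,\eta_t)$, $t=1,2,\dots$, be any sequence of rational parameters, computable in time $\mathrm{poly}(t)$, such that $k$ is an integer and*
$$2\le k\le\mathrm{poly}(t),\qquad\varepsilon>0,\qquad0\le\eta\le k^2,\qquad\frac{k^2(\varepsilon+\eta)}{\varepsilon^2}\ge t.$$
*Then no randomized algorithm, given $t$ and a sample with $\mathrm{opt}\le\eta$, trains $\mathcal N_k$ with accuracy $\varepsilon$ in time $2^{ct}\mathrm{poly}(m,n)$. This remains true if the algorithm may return a network of any width with $\sum_j|a_j|\le k$.*

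**Proof.** Given an instance as in Lemma 5, put $t=\lceil4N/\kappa^2\rceil$ and take the corresponding parameters. Then
$$\Delta^2\ge\frac{4k^2}t\ge\frac{4\varepsilon^2}{\varepsilon+\eta}.\tag{5}$$
Choose a rational $\tau\in[\sqrt\eta/2,\,2\sqrt\eta/3]$, and label the sample by $y=y^\circ+\tau g$. These labels lie in $[-k,k]$. For every $f$,
$$L(f)=\tau^2\|g\|^2+2\tau\langle g,y^\circ-f\rangle+\|y^\circ-f\|^2.$$

If the instance is satisfiable, Lemma 7(a) gives $\mathrm{opt}\le\tau^2\|g\|^2\le\eta$. So the promise holds, and a successful run returns a network of loss at most $\tau^2\|g\|^2+\varepsilon$.

If the instance is $\gamma$-unsatisfiable, Lemma 7(b) and $\|g\|\le1$ show that every admissible network has
$$L(f)\ge\tau^2\|g\|^2+\sqrt\eta\,\Delta+\Delta^2.$$
By (5), $\Delta^2\ge2\varepsilon$ when $\eta\le\varepsilon$, and $\sqrt\eta\,\Delta\ge\sqrt2\,\varepsilon$ when $\eta>\varepsilon$. In both cases $L(f)>\tau^2\|g\|^2+\varepsilon$.

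We can therefore distinguish the two cases by running the algorithm for its allotted time and checking its output. This takes time $2^{ct}\mathrm{poly}(N)$, which contradicts Lemma 5 if $c$ is small enough. ∎

Taking $\eta=0$ gives the lower bound $2^{\Omega(k^2/\varepsilon)}$ for realizable samples. Taking $\eta=k^2$ gives $2^{\Omega(k^4/\varepsilon^2)}$ in general. The condition $k\ge2$ cannot be dropped, since fitting one ReLU to a realizable sample is a convex feasibility problem. Without realizability, one unit is already hard.

**Theorem 4.** *Under Gap-ETH there is $c>0$ such that no randomized algorithm trains $\mathcal N_1$ with accuracy $\varepsilon$ in time $2^{c/\varepsilon^2}\mathrm{poly}(m,n)$, even for labels in $[0,1]$.*

**Proof.** Let $\ell^+$ be the occurrence that follows $\ell$ cyclically in its triple. For each $\ell$, take the points $\pm e_\ell/3$ with label $1$ and the points $\pm(e_\ell-e_{\ell^+})/3$ with label $\alpha$. With $J=\mathbb E|z_\ell-z_{\ell^+}|$, we have
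$$\langle y,u_w\rangle=\frac{\mu+\alpha J}{12\sqrt N}\ge0.$$

Suppose the instance is satisfiable. The weight $w$ from Lemma 7(a) has $\mu=1$, $J=4/3$ and $\|u_w\|^2\le1/N$. Thus
$$\mathrm{opt}\le\|y\|^2-\frac{1+4\alpha/3}{6\sqrt N}+\frac1N.$$

Suppose it is $\gamma$-unsatisfiable. For every $|w|\le1$ we have $\mu\le1-\nu^2/2$, and (4) gives $J\le\frac43(1-\gamma)+2\nu$. Hence
$$\mu+\alpha J\le1+\tfrac43\alpha(1-\gamma)+2\alpha^2\le1+\tfrac43\alpha-\alpha\gamma,$$
and so
$$\mathrm{opt}\ge\|y\|^2-\frac{1+4\alpha/3-\alpha\gamma}{6\sqrt N}.$$
For large $N$, the two bounds differ by more than $\varepsilon=\alpha\gamma/(12\sqrt N)$. Since $\varepsilon^{-2}=O(N)$, Lemma 5 completes the proof. ∎

*Remark.* The linear loss $f\mapsto-\langle g,f\rangle$ has the form allowed in Theorem 2. By Lemma 7, its minima over $\mathcal N_k$ in the two cases differ by at least $\kappa k/\sqrt N$. So the exponent $k^2/\varepsilon^2$ for Lipschitz losses is also optimal under Gap-ETH. Under the ordinary Exponential Time Hypothesis, the quasilinear PCP of [9] gives all these lower bounds with the exponent divided by a power of its logarithm.

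## 6 Proper PAC learning

Suppose the pairs $(x,y)$ are drawn from an arbitrary distribution with $|x|\le1$ and $|y|\le B$. Let $\mathrm{opt}^*$ be the smallest expected square loss of a network in $\mathcal N$, now viewed as a function of $x$.

**Corollary 1.** *From $O((1+B^4/\varepsilon^2)\log(2/\delta))$ examples one can find, with probability at least $1-\delta$, a network in $\mathcal N$ of expected loss at most $\mathrm{opt}^*+\varepsilon$ in time*
$$2^{O(B^2(\varepsilon+\mathrm{opt}^*)/\varepsilon^2)}\,\mathrm{poly}(n,k,\log(2/\delta)).$$

**Proof.** The class has Rademacher complexity $O(B/\sqrt m)$. On $[-B,B]$, the square loss is $4B$-Lipschitz and at most $4B^2$. By the standard bounds [4], with probability at least $1-\delta$ the empirical and expected losses of all networks differ by at most $\varepsilon/3$. On this event $\mathrm{opt}\le\mathrm{opt}^*+\varepsilon/3$. Apply Theorem 1 with accuracy $\varepsilon/3$. Powers of $B^2/\varepsilon$ are absorbed by the exponential factor. ∎

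## 7 Summary

Under Gap-ETH, training a bounded network of $k\ge2$ ReLUs takes time $2^{\Theta(k^2(\varepsilon+\mathrm{opt})/\varepsilon^2)}$, up to polynomial factors. The width enters this exponent only through the total output weight. The algorithm respects any prescribed width, and the lower bound survives when the width is unrestricted.

## 8 Appendix

### 8.1 Listing a cover of the class

We prove Theorem 2. For a bounded set $E$ in a Euclidean space, let $\omega(E)=\mathbb E\sup_{v\in E}\langle\mathbf g,v\rangle$, where $\mathbf g$ is a standard Gaussian vector of that space. We use two known facts about symmetric sets $E$.

- *Sudakov's inequality* [20]: a $\theta$-separated subset of $E$ has at most $2^{O(\omega(E)^2/\theta^2)}$ points.
- *The matrix deviation inequality* [16, 20]: if a linear map $\Pi$ into $\mathbb R^r$ has independent Gaussian entries of mean $0$ and variance $1/r$ in orthonormal coordinates, then
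$$\mathbb E\sup_{v\in E}\big||\Pi v|-\|v\|\big|=O(\omega(E)/\sqrt r).$$

**Projection.** By the Sudakov–Fernique comparison [20], the set of all units has no larger $\omega$ than the set of vectors $(w\cdot x_i)_i$ with $|w|\le1$. For the latter set, $\omega=\mathbb E|\sum_i\xi_ix_i|/\sqrt m\le1$, where the $\xi_i$ are independent standard Gaussians. Let $E$ be the convex hull of all vectors $\pm u_w$. Since $0$ is a unit, $\omega(E)\le2$. Also $\mathcal N\subseteq BE$.

By Markov's inequality, there is an absolute constant $C_1$ such that, with probability at least $2/3$,
$$\big||\Pi v|-\|v\|\big|\le C_1/\sqrt r\qquad\text{for all }v\in E.\tag{6}$$
Assume that (6) holds and that $r\ge C_1^2$.

**Nearest networks.** For a target $z\in\mathbb R^r$, run Algorithm 2 with $R=Q=r$ and the loss $|\Pi f-z|^2$, applying Algorithm 1 to the sets $\Pi U_j$. The proofs of Lemmas 3 and 4 use only two kinds of bounds on units: the bound $1$ on their norms, and bounds $2/\sqrt{r'+1}$, with $r'\le r$, on their differences. A difference of two units lies in $2E$. So by (6), applying $\Pi$ increases each of these bounds by at most an absolute constant factor. The returned network $f_z$ therefore satisfies
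$$|\Pi f_z-z|\le\min_{f\in\mathcal N}|\Pi f-z|+\theta,\qquad\theta=C_2B/\sqrt r,\tag{7}$$
for an absolute constant $C_2\ge4C_1$. By (6), $\Pi$ changes the distance between two networks by at most $\theta/2$.

**Refinement.** We maintain $P\subseteq\mathcal N$ and $\rho$ such that $\Pi P$ is a $\rho$-cover of $\Pi\mathcal N$. Initially $P=\{0\}$ and $\rho=2B$. While $\rho\ge8\theta$, compute $f_z$ for all targets
$$z=\Pi p+\frac{\rho}{4\sqrt r}\,q,\qquad p\in P,\quad q\in\mathbb Z^r,\quad\sum_i|q_i|\le5r.$$
There are $2^{O(r)}|P|$ targets.

Let $f\in\mathcal N$, and choose $p\in P$ with $|\Pi f-\Pi p|\le\rho$. Round $\Pi f-\Pi p$ to the nearest point of the grid with spacing $\rho/(4\sqrt r)$. The resulting $q$ has Euclidean norm at most $4.5\sqrt r$, so it defines one of our targets $z$, and $|\Pi f-z|\le\rho/8$. By (7), $|\Pi f_z-\Pi f|\le\rho/4+\theta$.

Replace $P$ by a maximal subset of the networks $f_z$ whose projections are $\theta$-separated. Its projection is a cover of radius $\rho/4+2\theta\le\rho/2$, so we may halve $\rho$. The new $P$ is $\theta/2$-separated in $BE$. By Sudakov's inequality, it has $2^{O(r)}$ elements.

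After $O(\log r)$ rounds we have $\rho<8\theta$, and $P$ is then a $9\theta$-cover of $\mathcal N$. Choose $r=O(1+B^2/\varepsilon^2)$ so that $9\theta\le\varepsilon$. The total time is $2^{O(r)}\mathrm{poly}(m,n,k)$. We stop the algorithm at this time limit, so the bound also holds when (6) fails. The statement about losses follows from $\frac1m\sum_i|f_i-p_i|\le\|f-p\|$. ∎

### 8.2 Not-all-equal instances

We prove Lemma 5. Take a 3-CNF formula with $M$ clauses. Introduce one global variable $o$ and one variable $h_C$ for each clause. Replace the clause $C=(\ell_1\vee\ell_2\vee\ell_3)$ by the triples $(\ell_1,\ell_2,h_C)$ and $(\neg h_C,\ell_3,o)$.

Negating all variables preserves the satisfied triples, so we may assume that $o$ is false. Then some value of $h_C$ satisfies both triples exactly when $C$ is true. Thus satisfiable formulas give satisfiable instances, and formulas with gap $\gamma'$ give $\gamma'/2$-unsatisfiable instances.

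It remains to obtain perfect squares. Repeat every triple three times, so that every $d_i$ is divisible by $3$. For each variable $i$, add copies of the always satisfied triple $(i,i,\neg i)$ until $d_i$ is the square of a multiple of $3$. Now $N$ is divisible by $9$. Add fresh variables, each with three such triples, until $N$ is a square. These steps multiply the number of triples by at most an absolute constant. Hence $N=\Theta(M)$ and the gap remains a positive constant. ∎
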